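\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\T}{\mathrm{T}}
\newcommand{\im}{\mathrm{i}}
\newcommand{\ba}{\mathbf{a}}
\newcommand{\bc}{\mathbf{c}}
\newcommand{\bff}{\mathbf{f}}
\newcommand{\bq}{\mathbf{q}}
\newcommand{\bs}{\mathbf{s}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\bw}{\mathbf{w}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\by}{\mathbf{y}}
\newcommand{\bK}{\mathbf{K}}
\newcommand{\bG}{\mathbf{G}}
\newcommand{\bl}{\bm{\ell}}
\newcommand{\obj}{\bm{\omega}^{\T}\bc}

\title{A nearly sharp bound on the relaxation degree for global minimum compliance design of frames and shells}
\author{Claude}
\date{Autonomous unpublished manuscript}

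\begin{document}
\maketitle

\begin{abstract}
Minimum-compliance design of frames and shells is a non-convex problem for which the moment-sum-of-squares hierarchy supplies both lower bounds and feasible designs. The gap between them is known to close in the limit when the minimizer is unique, or when the minimizers form a convex set. We determine, up to one logarithm, the relaxation degree needed for a prescribed accuracy. For every structure with $n$ elements and design-independent loads, degree $O(n\varepsilon^{-1/2}\log(1/\varepsilon))$ yields a feasible design with a certified relative gap of at most $\varepsilon$. The constant is absolute, and nothing is assumed about the minimizers. A family of frames shows that degree $\Omega(n\varepsilon^{-1/2})$ is necessary. Under self-weight, the gap still closes for any set of minimizers, but no bound independent of the data exists. We also settle the question of finite termination. It fails for a three-element frame with a unique minimizer, yet for design-independent loads it holds for almost all coefficients of the volume constraint.
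\end{abstract}

\noindent\textbf{Keywords} topology optimization, frames, shells, polynomial matrix inequalities, convergence rate, finite convergence

\section{Introduction}

In the ground structure approach of \citet{Dorn}, a structure is designed by distributing a given amount of material among finitely many candidate elements. The stiffness of a truss is linear in the cross-section areas, so minimizing its compliance is a convex problem. Bending stiffness grows with the square or the cube of the area, and convexity is lost for frames and shells.

\citet{TZKH} wrote the frame and shell problem with a polynomial matrix inequality (PMI) and solved it by the moment-sum-of-squares hierarchy \citep{Lasserre,HL}. Each relaxation gives a lower bound, and its first-order moments give a feasible design. Their main result, Theorem~4, states that the gap between the two vanishes in the limit if the global minimizer is unique. They also suggested that it might be strengthened to finite termination. \citet{TKK} treated weight minimization and weakened uniqueness to convexity of the set of minimizers; see \citet{Handa} for the compliance version. These results give no rate.

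Rates are known in general polynomial optimization. For scalar constraints, \citet{Blom} announced the optimal errors at degree $r$: $\Theta(\log^4r/r^2)$ in the Archimedean case, and $\Theta(r^{-4})$ if the active gradients are also linearly independent. Polynomial rates for PMIs are due to \citet{Huang}. The constants in these results depend on the instance, and the results concern the lower bounds only. Closest in form to ours is the $O(n^2/r^2)$ bound of \citet{FF} on the sphere in $\R^n$. The $O(r^{-2})$ bound of \citet{Slot} on the simplex uses products of the constraints, which the relaxations studied here do not contain.

Finite convergence holds under the classical optimality conditions, by \citet{Nie} for scalar constraints and by \citet{HN} for PMIs. The nondegeneracy condition of the latter work fails as soon as an optimal frame abandons a free node, because the rotational stiffness of that node vanishes together with its gradient.

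\subsection{Motivation}

Two difficulties remain. The first is visible on the symmetric two-element frame of \citet[Section~4.2]{TZKH}. It has two optimal designs of compliance $1.640$, and the third relaxation attains this value. However, the first-order moments average the two designs, and the upper bound stays at $2.161$.

The second is that no result says how high the degree must be for a given ground structure. It could conceivably grow with the slenderness of the elements, with the number of load cases, or very rapidly with the number of elements.

\subsection{Aims and novelty}

We keep the relaxations of \citet{TZKH} and change only how designs are recovered from them. For $n$ elements and design-independent loads, our main result (Theorem~\ref{th:main}) bounds the relative optimality gap at degree $r$ by
\begin{equation}\label{eq:rate}
A\,\frac{n^2}{r^2}\log^2\Big(2+\frac rn\Big),
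\end{equation}
where $A$ is an absolute constant. Theorem~\ref{th:lower} shows that the factor $n^2/r^2$ cannot be improved. Theorem~\ref{th:sw} removes the uniqueness assumption under self-weight. Theorem~\ref{th:finite} and Proposition~\ref{prop:counter} answer the question of finite termination.

Several ideas are borrowed. Rounding after reweighting by a sum of squares is due to \citet{BKS}, and squared kernels were used by \citet{FF} and \citet{GKV}. Our weights are polynomial analogues of amplitude amplification \citep{BHMT} and of multidimensional phase estimation \citep{Jordan,vA} in quantum computing. The lower bound places the parity instances of \citet{Grigoriev} and \citet{Schoenebeck} in a thin boundary layer, where polynomials have the limited resolution exploited by \citet{Stengle}.

Section~\ref{sec:hier} recalls the hierarchy. Section~\ref{sec:method} develops the recovery procedure and proves the convergence results. Section~\ref{sec:examples} gives three examples that delimit them, and Section~\ref{sec:concl} concludes.

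\section{Moment-sum-of-squares hierarchy}\label{sec:hier}

Consider minimizing a polynomial $\varphi(\by)$ subject to finitely many constraints $\bG_l(\by)\succeq0$, where the $\bG_l$ are symmetric polynomial matrices, possibly of size one. Put $\bG_0=1$. A linear functional $L$ on the polynomials of degree at most $2r$ is \emph{feasible at degree $r$} if $L(1)=1$ and
\begin{equation}\label{eq:feas}
L(\bv^\T\bG_l\bv)\ge0
\end{equation}
for all $l$ and all polynomial vectors $\bv$ with $2\deg\bv+\deg\bG_l\le2r$. This says that the moment and localizing matrices are positive semidefinite \citep{HL}. The relaxation of degree $r$ minimizes $L(\varphi)$ over the feasible $L$. It is invariant under invertible affine changes of variables.

We abbreviate ``sum of squares of polynomials'' to SOS. The following result is needed only in Section~\ref{sec:finite}.

\begin{theorem}[{\citealp[Theorem~1.1]{Nie}}, for a simplex]\label{th:nie}
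Let the affine inequalities $g_l\ge0$ define the facets of a simplex, and let $\varphi^*$ be the minimum of a polynomial $\varphi$ over it. Suppose that strict complementarity and the second-order sufficient condition hold at every global minimizer. Then there is $d$ such that, for every $\eta>0$, we have $\varphi-\varphi^*+\eta=\sigma_0+\sum_l\sigma_lg_l$ with SOS $\sigma_0,\sigma_l$ of degree at most $d$.
\end{theorem}

Throughout, $A$ denotes a positive absolute constant whose value may change between occurrences.

\section{Methodology}\label{sec:method}

A ground structure has $n$ elements with areas $a_i\ge0$ and lengths $\ell_i>0$, subject to $\bl^\T\ba\le\overline V$. We use the volume fractions $x_i=\ell_ia_i/\overline V$, which range over $\Delta=\{\bx\ge\mathbf0:\mathbf1^\T\bx\le1\}$. Load case $j$ has a weight $\omega_j>0$, a load vector $\bff_j(\bx)$ that is affine in $\bx$, and a stiffness matrix
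\begin{equation}\label{eq:K}
\bK_j(\bx)=\bK_{j,0}+\sum_{i=1}^n\sum_{k=1}^3\bK_{j,i}^{(k)}x_i^k .
\end{equation}
All coefficient matrices are positive semidefinite, and $\bK_j(\bx)\succ0$ for $\bx>\mathbf0$. For $\bx\ge\mathbf0$, the range of $\bK_j(\bx)$ depends only on the support of $\bx$. We call the loads \emph{fixed} if they do not depend on $\bx$. Define
\[
\Phi(\bx,\bx')=\sum_j\omega_j\sup_{\bu}\big[2\bff_j(\bx)^\T\bu-\bu^\T\bK_j(\bx')\bu\big]\in[0,\infty].
\]
The weighted compliance is $C(\bx)=\Phi(\bx,\bx)$. It equals $\sum_j\omega_j\bff_j^\T\bK_j^\dagger\bff_j$ when all equilibrium equations are solvable, and is infinite otherwise. We seek $c^*=\min_\Delta C$.

\subsection{Semidefinite programming formulation}

In these variables, the compact formulation of \citet{TZKH} with their box constraints reads
\begin{subequations}\label{eq:prog}
\begin{align}
\min_{\bx,\bc}\quad&\obj\\
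\text{s.t.}\quad&\begin{pmatrix}c_j&-\bff_j(\bx)^\T\\-\bff_j(\bx)&\bK_j(\bx)\end{pmatrix}\succeq0\quad\text{for all }j,\label{eq:pmi}\\
&1-\mathbf1^\T\bx\ge0,\qquad\overline c-\obj\ge0,\\
&1-z^2\ge0\quad\text{for all }z=2x_i-1\text{ and }z=2\omega_jc_j/\overline c-1.\label{eq:box}
\end{align}
\end{subequations}
If cubic terms are present, $1-z^4\ge0$ replaces $1-z^2\ge0$. In this section, $\overline c>0$ is any upper bound on $c^*$. Let $c^{(r)}\le c^*$ be the value of the relaxation of degree $r$. It is attained, since \eqref{eq:box} bounds the moments.

From now on, $L$ is feasible at degree $r$, and $S_T=\sum_{i\in T}x_i$ for $T\subseteq\{1,\dots,n\}$.

\begin{lemma}\label{lem:basic}
Let $\sigma$ be SOS and let $d\ge0$ satisfy $\deg\sigma+d+4\le2r$. Then $L(\sigma x_i)\ge0$ and $L(\sigma(1-S_T))\ge0$. Moreover, on univariate polynomials $q$ of degree at most $d$, the functional $q\mapsto L(\sigma q(S_T))$ is integration against a non-negative measure on $[0,1]$.
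\end{lemma}
\begin{proof}
With $z=2x_i-1$, we have $4x_i=(1-z^2)+(1+z)^2$ and $2(1-z^2)=(1-z^4)+(1-z^2)^2$. This gives the first inequality, and the volume constraint then gives the second. By Luk\'acs' theorem, any $q$ that is non-negative on $[0,1]$ equals $t\sigma_1(t)+(1-t)\sigma_2(t)$ with SOS $\sigma_1,\sigma_2$ of degree at most $d$. The functional is therefore non-negative on such $q$, and so it has a representing measure.
\end{proof}

\subsection{Recovering feasible designs from reweighted moments}

For an SOS polynomial $\sigma_\alpha(\bx)$ with \emph{mass} $p_\alpha=L(\sigma_\alpha)>0$, set
\begin{equation}\label{eq:design}
\mu^\alpha_i=\frac{L(\sigma_\alpha x_i)}{p_\alpha},\quad
m^\alpha_i=\Big(\frac{L(\sigma_\alpha x_i^4)}{p_\alpha}\Big)^{1/4},\quad
e_\alpha=\sum_i(m^\alpha_i-\mu^\alpha_i),\quad
\tilde\bx^\alpha=\frac{\mathbf m^\alpha}{1+e_\alpha}.
\end{equation}
If $\deg\sigma_\alpha+8\le2r$, Lemma~\ref{lem:basic} gives $\bm\mu^\alpha\in\Delta$ and $\mathbf m^\alpha\ge\bm\mu^\alpha$. Hence $\tilde\bx^\alpha\in\Delta$. The next proposition is the only place where the mechanical data enter the proof of \eqref{eq:rate}.

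\begin{proposition}\label{prop:transfer}
Let $(\sigma_\alpha)$ be finitely many SOS polynomials of positive mass and degree at most $D\le r-4$. Suppose that
\begin{equation}\label{eq:sub}
\sum_\alpha L(\sigma_\alpha\tau)\le L(\tau)\quad\text{for all SOS $\tau(\bx)$ of degree at most $D+4$.}
\end{equation}
Then
\begin{equation}\label{eq:transfer}
\sum_\alpha p_\alpha\Phi(\bm\mu^\alpha,\mathbf m^\alpha)\le L(\obj).
\end{equation}
For fixed loads, it follows that
\begin{equation}\label{eq:transfer2}
\Big(\sum_\alpha p_\alpha(1-3e_\alpha)\Big)\min_\alpha C(\tilde\bx^\alpha)\le L(\obj).
\end{equation}
\end{proposition}
\begin{proof}
Fix $j$, take arbitrary constant vectors $\bu_\alpha$, and put $\bq=\sum_\alpha\sigma_\alpha\bu_\alpha$. Testing \eqref{eq:pmi} with $(1,\bq)$ gives
\[
L(c_j)\ge2\sum_\alpha p_\alpha\bff_j(\bm\mu^\alpha)^\T\bu_\alpha-L(\bq^\T\bK_j\bq).
\]
To bound the last term, we use the identity
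\[
\sum_{\alpha,\beta}\sigma_\alpha\sigma_\beta\,\bu_\alpha^\T\bK_j\bu_\alpha-\bq^\T\bK_j\bq
=\frac12\sum_{\alpha,\beta}\sigma_\alpha\sigma_\beta(\bu_\alpha-\bu_\beta)^\T\bK_j(\bu_\alpha-\bu_\beta).
\]
By \eqref{eq:K} and Lemma~\ref{lem:basic}, $L$ is non-negative on the right-hand side. For $\lambda>m_i^\alpha$, put
\[
Q_0=1,\quad Q_1=\frac{x_i^2+\lambda^2}{2\lambda},\quad Q_2=x_i^2,\quad Q_3=x_i^2Q_1 .
\]
Both $Q_k$ and $Q_k-x_i^k$ are SOS. Hence \eqref{eq:sub} yields $\sum_\beta L(\sigma_\beta\sigma_\alpha x_i^k)\le L(\sigma_\alpha Q_k)\le p_\alpha\lambda^k$. Letting $\lambda\downarrow m_i^\alpha$, we obtain
\[
L(\bq^\T\bK_j\bq)\le\sum_\alpha p_\alpha\bu_\alpha^\T\bK_j(\mathbf m^\alpha)\bu_\alpha .
\]
Taking suprema over the $\bu_\alpha$ and summing over $j$ with weights $\omega_j$ proves \eqref{eq:transfer}.

Finally, $\bK_j(\tilde\bx^\alpha)\succeq(1+e_\alpha)^{-3}\bK_j(\mathbf m^\alpha)$. For fixed loads, this gives $C(\tilde\bx^\alpha)\le(1+e_\alpha)^3\Phi(\bm\mu^\alpha,\mathbf m^\alpha)$, and \eqref{eq:transfer2} follows from $(1+e)^{-3}\ge1-3e$.
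\end{proof}

\subsection{Construction of the weights}

We need weights that satisfy \eqref{eq:sub}, have total mass close to one, and make $e_\alpha$ small on average. Pointwise estimates on $\Delta$ do not suffice, because $L$ need not come from a measure. For an SOS $\sigma$, we work instead with the Hilbert seminorm $\|p\|_\sigma=L(\sigma|p|^2)^{1/2}$ on complex polynomials, where $|p|^2=(\operatorname{Re}p)^2+(\operatorname{Im}p)^2$.

\subsubsection{A cutoff for thin elements}

The first lemma provides a factor under which the elements of $T$ behave as if their total volume were at most $\rho$.

\begin{lemma}\label{lem:cut}
Let $J,N\ge1$ be integers with $N$ odd, and let $\rho=N^{-2}$. There is a univariate polynomial $b$ of degree at most $4JN$, equal to $1$ if $N=1$, such that
\begin{equation}\label{eq:b}
0\le b(t)\le1,\qquad1-b(t)^2\le2\min\{1,4t/\rho\}^{2J}\qquad(0\le t\le1).
\end{equation}
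Moreover, if $\deg\sigma+20JN\le2r$, $j\le2J$, and $z_1,\dots,z_j$ are linear forms in $(x_i)_{i\in T}$ with coefficients in $[-1,1]$, then
\begin{equation}\label{eq:cut}
\|b(S_T)z_1\cdots z_j\|_\sigma\le16^J\rho^j\|1\|_\sigma .
\end{equation}
\end{lemma}
\begin{proof}
Define $F$ by the normalized Fej\'er kernel,
\[
F(\sin^2\theta)=\frac{\sin^2N\theta}{N^2\sin^2\theta}=\frac1{N^2}\sum_{l,l'=1}^N\cos2(l-l')\theta .
\]
It has degree $N-1$, and it is the square of a polynomial because $N$ is odd. On $[0,1]$, we have $0\le F\le1$ and $tF(t)\le\rho$. The bound $1-\cos2l\theta\le2l^2\sin^2\theta$ gives $1-F(t)\le(N^2-1)t/3\le t/\rho$. Put
\[
b=\sum_{l=2J}^{4J}\binom{4J}lF^l(1-F)^{4J-l}.
\]
Then $0\le b\le1$ and $1-b\le16^J(1-F)^{2J}$, which proves \eqref{eq:b}. Also, $b=F^jb_j$ for a polynomial $b_j$ with $0\le b_j\le16^J$ on $[0,1]$.

Let $h_l=F(S_T)z_l/\rho$. We have
\[
1\pm h_l=\big(1-S_TF(S_T)/\rho\big)+F(S_T)(S_T\pm z_l)/\rho ,
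\]
and $S_T\pm z_l$ has non-negative coefficients. Lemma~\ref{lem:basic} therefore gives $L(\tau(1\pm h_l))\ge0$ for SOS $\tau$ with $\deg\tau+N+4\le2r$. The identity
\[
2(1-h^2)=(1+h)^2(1-h)+(1-h)^2(1+h)
\]
now shows that $\|h_1\cdots h_l\|_\sigma\le\|h_1\cdots h_{l-1}\|_\sigma$. Since $b(S_T)z_1\cdots z_j=\rho^jb_j(S_T)h_1\cdots h_j$, one more application of Lemma~\ref{lem:basic} proves \eqref{eq:cut}.
\end{proof}

\subsubsection{Simultaneous localization}

Next, we localize all variables in $T$ at once to a precision $s$. The degree does not depend on the size of $T$.

\begin{lemma}\label{lem:step}
Let $N\ge1$ be odd, $\rho=N^{-2}$, $s>0$, and let $1\le k\le\kappa$ be integers. There are $D_0\le AN(k\rho/s+\kappa)$ and SOS polynomials $\pi_{\bm\xi}$ of degree at most $D_0$, indexed by a lattice in $\R^T$ and independent of $L$, such that for every SOS $\sigma$ with $\deg\sigma+D_0\le2r$,
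\begin{subequations}
\begin{align}
\sum_{\bm\xi}L(\sigma\pi_{\bm\xi})&\le L(\sigma),\label{eq:sa}\\
\sum_{\bm\xi}L\big(\sigma\pi_{\bm\xi}(x_i-\xi_i)^{2k}\big)&\le s^{2k}L(\sigma)\qquad(i\in T),\label{eq:sb}\\
\sum_{\bm\xi}L(\sigma\pi_{\bm\xi})&\ge(1-4^{-\kappa})L(\sigma)-2L\big(\sigma(4S_T/\rho)^{2\kappa}\big).\label{eq:sc}
\end{align}
\end{subequations}
The last term of \eqref{eq:sc} can be omitted if $N=1$.
\end{lemma}
\begin{proof}
For $T=\emptyset$, take the single polynomial $1$. Otherwise, put $W=4k/s$, $J=\lceil10^8(W\rho+\kappa)\rceil$, $D_0=20JN$ and $\delta=16^{-J}$. Since $j!\ge(j/e)^j$,
\begin{equation}\label{eq:small}
(2W\rho)^j/j!\le10^{-6j}\qquad\text{for }j\ge J/2 .
\end{equation}
Let $b=b(S_T)$ come from Lemma~\ref{lem:cut}, and let $P(z)=\sum_{j\le J}z^j/j!$. Write $\E$ for the average over $\bw\in[-1,1]^T$. Let $\chi(\bw)$ be the positive multiple of $\prod_{i\in T}\cos^k(\pi w_i/2)$ with $\E\chi^2=1$. With $\im=\sqrt{-1}$ and $\bw\cdot\bx=\sum_{i\in T}w_ix_i$, define
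\[
M_{\bm\xi}=b\,\E\big[\chi(\bw)P(\im W\bw\cdot\bx)e^{-\im W\bw\cdot\bm\xi}\big],\qquad
\pi_{\bm\xi}=\frac{|M_{\bm\xi}|^2}{1+\delta},\qquad\bm\xi\in\frac\pi W\mathbb Z^T .
\]

For real $y$, the polynomial $|P(\im y)|^2-1$ contains only the powers $y^j$ with $J<j\le2J$, with coefficients of modulus at most $2^j/j!$. The Cauchy--Schwarz inequality, the bound $\|b\|_\sigma\le\|1\|_\sigma$, \eqref{eq:cut} and \eqref{eq:small} give, for every $\bw$,
\begin{equation}\label{eq:unit}
\Big|\,\|bP(\im W\bw\cdot\bx)\|_\sigma^2-\|b\|_\sigma^2\Big|\le16^J\sum_{j>J}10^{-6j}L(\sigma)\le\delta L(\sigma).
\end{equation}
The $M_{\bm\xi}$ are Fourier coefficients, so Parseval's identity gives
\[
\sum_{\bm\xi}\|M_{\bm\xi}\|_\sigma^2=\E\big[\chi^2\|bP(\im W\bw\cdot\bx)\|_\sigma^2\big].
\]
This proves \eqref{eq:sa}. It also bounds the sum in \eqref{eq:sc} from below by $(1-2\delta)L(\sigma)-L(\sigma(1-b^2))$. Hence \eqref{eq:sc} follows from \eqref{eq:b}, Lemma~\ref{lem:basic} and $J\ge\kappa$.

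For \eqref{eq:sb}, we integrate by parts $k$ times in $w_i$. There are no boundary terms, as $\chi$ has a zero of order $k$ at $w_i=\pm1$. Thus the polynomials $(x_i-\xi_i)^kM_{\bm\xi}$ are the Fourier coefficients of
\begin{equation}\label{eq:leib}
b\Big(x_i-\frac{\partial_{w_i}}{\im W}\Big)^k\big[\chi P(\im W\bw\cdot\bx)\big]
=\sum_{l=0}^k\binom kl\frac{\partial_{w_i}^{k-l}\chi}{(-\im W)^{k-l}}\;b\,x_i^lP_l(\im W\bw\cdot\bx),
\end{equation}
where $P_l=(1-d/dz)^lP$. Bernstein's $L^2$ inequality for the trigonometric polynomial $\cos^k$ gives
\[
\big(\E|\partial_{w_i}^l\chi|^2\big)^{1/2}\le(\pi k/2)^l\le(Ws/2)^l .
\]
We have $P_1=z^J/J!$. So for $1\le l\le k$, $P_l$ is a combination of the terms $z^j/j!$ with $J/2\le j\le J$, and the moduli of its coefficients sum to at most $2^l$. By \eqref{eq:cut} and \eqref{eq:small},
\[
\|b\,x_i^lP_l(\im W\bw\cdot\bx)\|_\sigma\le16^J10^{-3J}(2\rho)^l\|1\|_\sigma .
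\]
The term $l=0$ is bounded by \eqref{eq:unit}. Consequently, the root mean square over $\bw$ of the seminorm of \eqref{eq:leib} is at most
\[
(s/2)^k\Big[(1+\delta)^{1/2}+16^J10^{-3J}(1+4\rho/s)^k\Big]\|1\|_\sigma .
\]
Since $(1+4\rho/s)^k\le e^{W\rho}\le e^J$, the bracket is at most $2$. Parseval's identity gives \eqref{eq:sb}.
\end{proof}

\subsubsection{Iteration over scales}

Thin elements must be localized more precisely than thick ones. They also occupy less volume, which allows a smaller $\rho$ in Lemma~\ref{lem:step}. The two effects on the degree cancel.

\begin{proposition}\label{prop:weights}
For every integer $\Gamma\ge1$, there are $D\le An\Gamma3^\Gamma$ and a countable family $(\sigma_\alpha)$ of SOS polynomials of degree at most $D$, depending only on $n$ and $\Gamma$, with the following property. Every $L$ feasible at degree $r\ge D+4$ satisfies \eqref{eq:sub} and
\begin{equation}\label{eq:weights}
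\sum_\alpha p_\alpha\ge1-6\cdot9^{-\Gamma},\qquad\sum_{\alpha:\,p_\alpha>0}p_\alpha e_\alpha\le28\cdot9^{-\Gamma}.
\end{equation}
\end{proposition}
\begin{proof}
\emph{Construction.} Put $\kappa=2\Gamma$ and $t_g=9^{-g}/(16n)$. We grow a tree of polynomials from the root $1$. A step gives each current node $\sigma$ the children $\sigma\pi_{\bm\xi}$ from Lemma~\ref{lem:step}, where $T$ may depend on the node. Start with $T_0=\{1,\dots,n\}$. Stage $g=0,\dots,\Gamma-1$ consists of two steps, both with $T=T_g$ and $N=3^g$:
\begin{enumerate}
\item a coarse step with $k=\kappa$ and $s=t_{g+1}/4$, whose label $\bm\xi^g$ defines $T_{g+1}=\{i\in T_g:|\xi_i^g|\le t_{g+1}\}$;
\item a fine step with $k=2$ and $s=(t_gt_\Gamma)^{1/2}$, whose label we denote by $\hat{\bm\xi}^g$.
\end{enumerate}
The $\sigma_\alpha$ are the leaves. The values of $D_0$ in the two steps are at most $An\kappa3^g$ and $A(n3^\Gamma+\kappa3^g)$. Let $D$ be $2\kappa$ plus the sum of these bounds over all stages, so that $D\le An\Gamma3^\Gamma$.

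By repeated use of \eqref{eq:sa}, the descendants $\sigma'$ of a node $\sigma$ on any later level satisfy
\begin{equation}\label{eq:desc}
\sum_{\sigma'}L(\sigma'\tau)\le L(\sigma\tau)\qquad\text{for SOS $\tau$ with }\deg\tau\le D+4 .
\end{equation}
This proves \eqref{eq:sub}. It also shows that each level has mass at most one, and that each bound \eqref{eq:sb} persists on all later levels.

\emph{Mass.} Consider either step of a stage $g\ge1$, and let $\sigma$ run over the nodes to which it is applied. For each $i$, the coarse step of stage $g-1$ gives
\[
\sum_{\sigma:\,i\in T_g}L\big(\sigma(x_i-\xi_i^{g-1})^{2\kappa}\big)\le(t_g/4)^{2\kappa}.
\]
Here $|\xi_i^{g-1}|\le t_g$. Minkowski's inequality for the measures of Lemma~\ref{lem:basic} yields $\sum_{\sigma:\,i\in T_g}L(\sigma x_i^{2\kappa})\le(2t_g)^{2\kappa}$.

If $\bar y$ is the mean of $y_1,\dots,y_n$, then $\frac1n\sum_iy_i^{2\kappa}-\bar y^{2\kappa}$ is SOS. Indeed, it is the mean of the non-negative binary forms $y_i^{2\kappa}-\bar y^{2\kappa}-2\kappa\bar y^{2\kappa-1}(y_i-\bar y)$. Take $y_i=x_i$ for $i\in T_g$ and $y_i=0$ otherwise. Since $4S_{T_g}/\rho=\bar y/(4t_g)$, we get
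\[
\sum_\sigma L\big(\sigma(4S_{T_g}/\rho)^{2\kappa}\big)\le4^{-\kappa}.
\]
By \eqref{eq:sc}, the step loses mass at most $3\cdot4^{-\kappa}$. The same holds in stage $0$, where $N=1$. The total loss is at most $6\Gamma16^{-\Gamma}\le6\cdot9^{-\Gamma}$.

\emph{Excess.} Fix $i$. For a leaf of positive mass, Lemma~\ref{lem:basic} represents $q\mapsto L(\sigma_\alpha q(x_i))/p_\alpha$, up to degree $2\kappa\ge4$, by a random variable $X\in[0,1]$. Its mean is $\mu=\mu_i^\alpha$, and $\|X\|_4=m=m_i^\alpha$. We have
\[
m^3(m-\mu)\le m^4-\mu^4=\E\big[(X-\mu)^2(X^2+2\mu X+3\mu^2)\big]\le6m^2\|X-\mu\|_4^2 .
\]
As $\|X-\mu\|_4\le2\|X-\xi\|_4$ for every real $\xi$, it follows that
\begin{equation}\label{eq:excess}
m(m-\mu)\le24\|X-\xi\|_4^2 .
\end{equation}
We split $\sum_\alpha p_\alpha(m_i^\alpha-\mu_i^\alpha)$ into three parts.

First, consider the leaves with $i\in T_g\setminus T_{g+1}$ for some $g$ and $m\ge t_{g+1}/2$. Let $\sigma$ be a node created by the coarse step at which $i$ is removed. By the following fine step, \eqref{eq:desc} and the Cauchy--Schwarz inequality, the leaves below $\sigma$ satisfy
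\[
\sum_\alpha p_\alpha\|X-\hat\xi_i^g\|_4^2\le t_gt_\Gamma L(\sigma).
\]
By \eqref{eq:excess}, those with $m\ge t_{g+1}/2$ contribute at most $432t_\Gamma L(\sigma)$. No such node descends from another, so their masses sum to at most one. This part is therefore at most $432t_\Gamma$.

Second, consider the leaves with $i\in T_g\setminus T_{g+1}$ and $m<t_{g+1}/2$. They have $\|X-\xi_i^g\|_{2\kappa}\ge|\xi_i^g|-m>t_{g+1}/2$. By the coarse step and Markov's inequality, their mass is at most $4^{-\kappa}$ for each $g$. This part is at most $4^{-\kappa}\sum_gt_{g+1}/2\le t_\Gamma$.

Third, the leaves with $i\in T_\Gamma$ have $m\le t_\Gamma+\|X-\xi_i^{\Gamma-1}\|_{2\kappa}$. By the last coarse step, they contribute at most $2t_\Gamma$.

Summing over $i$ gives $\sum_\alpha p_\alpha e_\alpha\le435nt_\Gamma\le28\cdot9^{-\Gamma}$.
\end{proof}

\subsection{Certificate of global $\varepsilon$-optimality}

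Given $L$, enumerate the weights of Proposition~\ref{prop:weights}, omitting those of zero mass, until their total mass reaches $1-7\cdot9^{-\Gamma}$. We call this finite family the \emph{selected weights}. It still satisfies \eqref{eq:sub} and the second bound in \eqref{eq:weights}. We can now prove the main result.

\begin{theorem}\label{th:main}
There is an absolute constant $A$ with the following property. Let the loads be fixed, let $0<\varepsilon\le1/2$, and let $L$ be feasible for the relaxation of \eqref{eq:prog} of degree
\[
r\ge An\,\varepsilon^{-1/2}\log(1/\varepsilon).
\]
Take the least $\Gamma$ with $91\cdot9^{-\Gamma}\le\varepsilon$, and let $\tilde\bx\in\Delta$ be the best of the designs \eqref{eq:design} over the selected weights. Then $(1-\varepsilon)C(\tilde\bx)\le L(\obj)$. In particular, for every optimal $L$,
\[
(1-\varepsilon)\,C(\tilde\bx)\le c^{(r)}\le c^*\le C(\tilde\bx).
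\]
\end{theorem}
\begin{proof}
We have $\Gamma3^\Gamma=O(\varepsilon^{-1/2}\log(1/\varepsilon))$, so $r\ge D+4$ if $A$ is large enough. The selected weights satisfy
\[
\sum_\alpha p_\alpha(1-3e_\alpha)\ge1-(7+84)9^{-\Gamma}\ge1-\varepsilon .
\]
The claim follows from \eqref{eq:transfer2}.
\end{proof}

Solving for $\varepsilon$ bounds the relative gap $1-c^{(r)}/C(\tilde\bx)$ by \eqref{eq:rate}.

Under self-weight, $C$ can be discontinuous, because a very thin element may be unable to carry itself. We therefore remove thin elements explicitly. For $I\subseteq\{1,\dots,n\}$ with indicator vector $\mathbf1_I$, consider the polytope
\[
\mathcal P_I=\{\bx\in\Delta:\ x_i=0\text{ for }i\notin I,\ \ \bff_j(\bx)\in\operatorname{Im}\bK_j(\mathbf1_I)\text{ for all }j\}.
\]
At degree $r$, take an optimal $L$ and the largest $\Gamma$ allowed by Proposition~\ref{prop:weights}. For each selected weight and each $l=0,\dots,n$, let $I$ index the $l$ largest entries of $\bm\mu^\alpha$. Project $\bm\mu^\alpha$ onto $\mathcal P_I$ if this set is non-empty. Let $U^{(r)}$ be the least compliance among these projections.

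\begin{theorem}\label{th:sw}
For arbitrary affine loads and any set of global minimizers, $U^{(r)}-c^{(r)}\to0$ as $r\to\infty$.
\end{theorem}
\begin{proof}
As $r\to\infty$, also $\Gamma\to\infty$. By \eqref{eq:weights}, the selected weights with $e_\alpha\le3^{-\Gamma}$ have mass $1-o(1)$. By \eqref{eq:transfer} and $\Phi\ge0$, one of them satisfies $\Phi(\bm\mu^\alpha,\mathbf m^\alpha)\le c^{(r)}+o(1)$.

Every subsequence has a further subsequence along which these $\bm\mu^\alpha$ and $\mathbf m^\alpha$ converge to a common limit $\bx^*\in\Delta$. The function $\Phi$ is lower semicontinuous, being a supremum of continuous functions. Hence $c^*\le C(\bx^*)\le\lim c^{(r)}\le c^*$.

Let $I$ be the support of $\bx^*$, so that $\bx^*\in\mathcal P_I$. For large $r$, the set $I$ is among those tried. The corresponding projections converge to $\bx^*$, and so they eventually have support $I$. On such points of $\mathcal P_I$, the matrices $\bK_j$ have constant range and $C$ is continuous. Thus $U^{(r)}\to c^*$ along the subsequence, and therefore along the whole sequence.
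\end{proof}

\subsection{Finite termination}\label{sec:finite}

We return to the areas $\ba$ and regard $C$ as a function on $\R^n_{\ge0}$. We keep the matrices $\bK_j(\ba)$, the loads and $\overline V$ unchanged, and vary the coefficients $\bl$ of the volume constraint. This amounts to perturbing the densities or prices of the elements. We exclude the trivial case of constant $C$.

\begin{theorem}\label{th:finite}
Let the loads be fixed and let $C$ be non-constant. For Lebesgue-almost every $\bl\in\R^n_{>0}$, the minimizer $\ba^*$ is unique and the following holds for all sufficiently large $r$: we have $c^{(r)}=c^*$, and every optimal $L$ satisfies $L(\ba)=\ba^*$.
\end{theorem}
\begin{proof}
Merge the load cases into $\bK=\operatorname{diag}(\omega_j\bK_j)$ and $\bff=(\omega_j\bff_j)_j$. Then $C(\ba)=\sup_\bu\Psi(\ba,\bu)$, where $\Psi=2\bff^\T\bu-\bu^\T\bK(\ba)\bu$. Let $\ba^*$ be a minimizer with support $I$. The restriction $C_I$ of $C$ to $\R^I_{>0}$ is smooth, and $\partial_iC_I(\ba^*)=-\bu^\T\partial_i\bK(\ba^*)\bu$ for any solution of $\bK(\ba^*)\bu=\bff$.

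\emph{The volume multiplier is positive.} Suppose that $I=\emptyset$ or $\nabla C_I(\ba^*)=\mathbf0$. Then $\bK(\mathbf0)\bu=\bff$, so $C(\mathbf0)=c^*$. Since $C$ is non-increasing, $C(t\mathbf1)=c^*$ for small $t>0$. The displacement $\bu'$ at $t\mathbf1$ satisfies
\[
c^*\ge\Psi(\mathbf0,\bu')=c^*+\bu'^\T\big(\bK(t\mathbf1)-\bK(\mathbf0)\big)\bu' .
\]
Thus all element matrices annihilate $\bu'$, and $C$ is constant, a contradiction. Hence $\bl^\T\ba^*=\overline V$ and $\nabla C_I(\ba^*)=-\lambda\bl_I$ with $\lambda>0$.

\emph{Uniqueness.} The optimal value $c^*(\bl)$ is semialgebraic, and so it is differentiable almost everywhere. We have $c^*(\bl')\le C(\overline V\ba^*/\bl'^\T\ba^*)$, with equality at $\bl'=\bl$. At a point of differentiability, this gives $\nabla c^*(\bl)=\lambda\ba^*$. Together with $\bl^\T\ba^*=\overline V$, this determines $\ba^*$.

\emph{Second-order condition.} We use Sard's theorem in the manner of \citet{SR}. Almost every $\bl_I$ is a regular value of the map $\Theta=\overline V\,\nabla C_I/(\ba^\T\nabla C_I)$, and $\Theta(\ba^*)=\bl_I$. The Hessian $\mathbf H$ of $C_I$ at $\ba^*$ is positive semidefinite on $\bl_I^\perp$. If $\bv\in\bl_I^\perp$ and $\bv^\T\mathbf H\bv=0$, then $\mathbf H\bv$ is parallel to $\nabla C_I(\ba^*)$, and differentiation gives $D\Theta(\ba^*)\bv=\mathbf0$. So $\mathbf H$ is positive definite on $\bl_I^\perp$ for almost every $\bl$.

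\emph{Strict complementarity.} The sets of $\bl$ for which the minimizer is unique and has a given support are semialgebraic. Almost every $\bl$ is therefore interior to one of them. For such $\bl$, decrease all entries outside $I$ slightly to obtain $\bl'$. The minimizer for $\bl'$ has support $I$, so it is again $\ba^*$.

Let $\hat\bK$ be the linearization of $\bK$ at $\ba^*$, and define $\hat\Psi$ accordingly. On $\mathcal B=\{\ba\ge\frac34\ba^*:\bl'^\T\ba\le\overline V\}$, we have $0\preceq\hat\bK\preceq\bK$. Hence $\min_{\mathcal B}\sup_\bu\hat\Psi=c^*$. Take $\ba^\circ\in\mathcal B$ with positive entries. The range of $\hat\bK(\ba^\circ)$ contains $\bff$ and the ranges of all $\hat\bK(\ba)$. We may restrict $\bu$ to this range, where $-\hat\Psi(\ba^\circ,\cdot)$ is coercive. The minimax theorem then provides $\bu^*$ with $\hat\Psi(\cdot,\bu^*)\ge c^*$ on $\mathcal B$. It follows that $\bK(\ba^*)\bu^*=\bff$, and that $\ba^*$ minimizes the affine function $\hat\Psi(\cdot,\bu^*)$ on $\mathcal B$. Therefore
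\begin{equation}\label{eq:strict}
\bu^{*\T}\partial_i\bK(\ba^*)\bu^*\le\lambda\ell_i'<\lambda\ell_i\qquad(i\notin I).
\end{equation}

\emph{The certificate.} Let $\ba_I$ be $\ba$ with its entries outside $I$ set to zero. Near $\ba^*$, the field
\[
\bu(\ba)=\bu^*+\bK(\ba_I)^\dagger\big(\bff-\bK(\ba_I)\bu^*\big)
\]
is smooth, and
\[
\Psi(\ba,\bu(\ba))=C_I(\ba_I)-\bu(\ba)^\T\big(\bK(\ba)-\bK(\ba_I)\big)\bu(\ba).
\]
By $\lambda>0$, \eqref{eq:strict} and the definiteness of $\mathbf H$, this function satisfies strict complementarity and the second-order sufficient condition at $\ba^*$ on the simplex of admissible areas. In particular, it grows at least quadratically near $\ba^*$ within the simplex.

Every other point of the simplex has a neighborhood on which $\Psi(\cdot,\bu)>c^*$ for some constant $\bu$. As $\Psi$ is concave in $\bu$, a partition of unity joins these fields into one smooth field, unchanged near $\ba^*$, with
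\[
\Psi(\ba,\bu(\ba))\ge c^*+3\gamma|\ba-\ba^*|^2
\]
on the simplex for some $\gamma>0$. Replace this field by a polynomial field $\bq$ that is sufficiently close in $C^2$ and has the same derivatives at $\ba^*$ up to order two. By Taylor's formula,
\[
\varphi(\ba):=\Psi(\ba,\bq(\ba))-\gamma|\ba-\ba^*|^2\ge c^*+\gamma|\ba-\ba^*|^2
\]
on the simplex, with equality at $\ba^*$. The gradient at $\ba^*$ is unchanged, so Theorem~\ref{th:nie} applies to $\varphi$. With Lemma~\ref{lem:basic}, it gives $L(\varphi)\ge c^*$ for all feasible $L$ once $r$ is large. Testing \eqref{eq:pmi} with $(1,\bq_j)$, where $\bq_j$ is the $j$-th block of $\bq$, we conclude that
\[
L(\obj)\ge L\big(\Psi(\ba,\bq(\ba))\big)\ge c^*+\gamma L(|\ba-\ba^*|^2)\ge c^*+\gamma|L(\ba)-\ba^*|^2 .\qedhere
\]
\end{proof}

\subsection{Shell structures}

For shells, the design variables are the thicknesses, and the surface areas take the place of the lengths. The stiffness matrix has linear and cubic terms with positive semidefinite coefficients, so it is of the form \eqref{eq:K}. Theorems~\ref{th:main}--\ref{th:finite} thus apply as stated.

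\section{Sample problems}\label{sec:examples}

All examples use Euler--Bernoulli elements with unit Young modulus and moment of inertia $a_i^2/4$. An element clamped at one end then has rotational stiffness $a_i^2/\ell_i$ at its other, pinned, end. As in \citet{TZKH}, $\overline c$ is the compliance of the full-volume design with equal areas. We take $\bm\omega=\mathbf1$.

\subsection{Frames with an optimality gap of order $n^2/r^2$}

\begin{theorem}\label{th:lower}
There are absolute constants $\gamma_0>0$ and $n_0$ such that, for all $r\ge n\ge n_0$, some frame with $n$ elements and fixed loads satisfies
\[
c^{(r)}\le\big(1-\gamma_0\,n^2/r^2\big)c^* .
\]
\end{theorem}

Thus, for small $\varepsilon$, no recovery procedure can guarantee a relative gap $\varepsilon$ below a degree of order $n\varepsilon^{-1/2}$. The frame depends on $r$, and its supports differ between load cases, as \eqref{eq:K} permits. The proof needs two tools.

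\begin{theorem}[\citealp{Grigoriev,Schoenebeck}]\label{th:xor}
There is $\gamma_1>0$ such that, for all large $m$, there exist a non-empty system of equations $s_us_vs_w=b_{uvw}\in\{\pm1\}$ in $\bs\in\{\pm1\}^m$, each in three distinct variables, an integer $d\ge\gamma_1m$, and a linear functional $\tilde\E$ on the functions on $\{\pm1\}^m$ of degree at most $2d$, with these properties. Every $\bs$ violates at least a quarter of the equations. Further, $\tilde\E1=1$, $\tilde\E p^2\ge0$ whenever $\deg p\le d$, and $\tilde\E[s_us_vs_w]=b_{uvw}$ for every equation.
\end{theorem}

Extend $\tilde\E$ by zero to the multilinear monomials of higher degree. By the Cauchy--Schwarz inequality, its values on all monomials lie in $[-1,1]$. With $\E$ the uniform average, we therefore have
\begin{equation}\label{eq:dens}
|\tilde\E\phi|\le2^m\,\E|\phi|\qquad\text{for all }\phi.
\end{equation}
Let $g$ depend on at most three variables. Suppose that $g\ge0$, or that these are the variables of one equation and $g\ge0$ wherever it holds. Then
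\begin{equation}\label{eq:local}
\tilde\E[gp^2]\ge0\qquad\text{for }\deg p\le d_0:=\lfloor(d-3)/2\rfloor .
\end{equation}
In the first case, $g$ is the square of a function of degree at most three. In the second, it is such a square plus $\iota g$, where $\iota$ is the indicator of violation. Since $\tilde\E\iota^2=0$, the Cauchy--Schwarz inequality gives $\tilde\E[\iota gp^2]=0$.

\begin{lemma}\label{lem:nu}
For $0<h\le1/3$, there is a finite measure $\nu$ on $[h^2/8,1/2]$ with $\int t\,d\nu\le Ah^2$ such that every polynomial $p=\sum_{l\le N}p_lt^l$ satisfies
\[
|p_l|\le Ae^{3Nh}(16/h^2)^l\|p\|_{L^2(\nu)} .
\]
\end{lemma}
\begin{proof}
Put $\varrho=1-h$ and $t(w)=(1-\varrho w)(1-\varrho/w)/8$. For $w=e^{\im\theta}$ with $|\theta|\le\pi$, the value $t(w)=|1-\varrho w|^2/8$ lies in $[h^2/8,1/2]$ and is comparable to $h^2+\theta^2$. Let $\nu$ be the image of $h^5|1-\varrho w|^{-6}d\theta/2\pi$. The bound on $\int t\,d\nu$ follows.

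The function $w^Np(t(w))(1-\varrho w)^{-3}$ is holomorphic on the closed unit disc, and its Hardy $H^2$ norm is $h^{-5/2}\|p\|_{L^2(\nu)}$. Its modulus at $w$ is at most $(1-|w|^2)^{-1/2}$ times this norm. On the disc $|w-\varrho|\le h/2$, we have
\[
1-|w|^2\ge h/2,\qquad|1-\varrho w|\le5h/2,\qquad|w|\ge e^{-3h}.
\]
Hence $|p(t(w))|\le Ae^{3Nh}\|p\|_{L^2(\nu)}$ there. Moreover, $t(\varrho)=0$, and $|t(w)|>h^2/16$ on the boundary of this disc. By Rouch\'e's theorem, its image contains $\{|t|\le h^2/16\}$. Cauchy's estimates finish the proof.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:lower}]
\emph{The frame.} Apply Theorem~\ref{th:xor} with $m=\lfloor(n-1)/2\rfloor$, and let $M$ be the number of equations. Each equation is equivalent to four clauses. A clause is a set of three literals $(v,\pm)$, at least one of which must be true, where $(v,\pm)$ is true if $s_v=\pm1$. If the variable $v$ occurs in $M_v$ equations, put $w_v=\frac1{2m}+\frac{M_v}{6M}$. Then $\sum_vw_v=1$.

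The frame is a star with a pinned hub, and $\overline V=1$. It has a main spoke $0$ of length $1$, and a spoke of length $w_v^{2/3}$ for each literal $(v,\pm)$. If $n$ is even, we add one spoke that is never clamped. In a load case, the outer ends of a set $B$ of spokes are clamped, the others are free, and a moment $f_B$ acts on the hub. For parameters $\delta,\vartheta>0$, the load cases are
\[
f_{\{0\}}^2=1,\qquad f_{\{(v,+),(v,-)\}}^2=\delta^3w_v\ \text{ for each }v,\qquad f_B^2=\frac{\vartheta\delta^3}{4M}\ \text{ for each clause }B.
\]
Write $x_{v,\pm}=\delta w_vz_{v,\pm}$. The corresponding spoke has rotational stiffness $\delta^2z_{v,\pm}^2$. With $Z_B=\sum_{i\in B}z_i^2$, we get
\[
C=\frac1{x_0^2}+\delta\sum_v\frac{w_v}{z_{v,+}^2+z_{v,-}^2}+\frac{\vartheta\delta}{4M}\sum_{\text{clauses }B}\frac1{Z_B}.
\]
The total length is at least $3$, so $\overline c\ge9$.

\emph{The true optimum.} On $\R^2_{\ge0}$, the function $\psi(z,z')=2(z+z')+1/(z^2+z'^2)$ has minimum $3$, attained only at $(1,0)$ and $(0,1)$. By compactness of its sublevel sets, there is $\gamma_2\in(0,1]$ such that $\psi\ge3+\gamma_2$ whenever $\min(z,z')\ge1/20$. Set $\vartheta=\gamma_2/1000$. From $x_0^{-2}\ge1+2(1-x_0)$ and the volume constraint,
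\[
\frac{C-1}\delta\ge\sum_vw_v\psi(z_{v,+},z_{v,-})+\frac\vartheta{4M}\sum_{\text{clauses }B}\frac1{Z_B}.
\]
Suppose that the right-hand side is less than $3+2\vartheta$. The variables with $\min(z_{v,+},z_{v,-})\ge1/20$ then have total weight below $1/500$, so they occur in fewer than $M/8$ equations. For each $v$, declare true a literal with the larger $z$. At least $M/8$ violated equations avoid those variables, and each of them has a clause with $Z_B<3/400$. The clause term is then at least $400\vartheta/96>2\vartheta$, a contradiction. Thus
\begin{equation}\label{eq:true}
c^*\ge1+(3+2\vartheta)\delta .
\end{equation}

\emph{The functional.} Put $\eta=\vartheta/16$, and let $\zeta\le\eta$ be a small absolute constant. Set
\[
h=\frac m{3r},\qquad t_0=\frac{\zeta h^2}{16},\qquad\delta=\frac{t_0}{1+2\eta}.
\]
Define the point $\by(t,\bs)=(\bx,\bc)$ by
\[
x_0=1-t,\quad z_{v,\pm}=\frac t{t_0}\Big(\eta+\frac{1\pm s_v}2\Big),\quad c_{\{0\}}=1+2t+16t^2,\quad c_B=\frac{f_B^2}{\delta^2}\ \ (B\ne\{0\}).
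\]
The additional spoke, if any, has zero area. Then $\mathbf1^\T\bx=1$ identically. With $\nu$ from Lemma~\ref{lem:nu}, put
\[
\Lambda(\phi)=\tilde\E\,\phi(\by(t_0,\bs))+\zeta^2\,\E\int\phi(\by(t,\bs))\,d\nu(t),\qquad L=\Lambda/\Lambda(1).
\]

\emph{Reduction to scalar weights.} We claim that each form in \eqref{eq:feas}, evaluated at $\by(t,\bs)$, is a sum of terms $g(t,\bs)p(t,\bs)^2$ with these properties:
\begin{enumerate}
\item[(i)] $p$ has degree at most $3r$ in $t$, and its coefficient of $t^l$ has degree at most $l$ in $\bs$;
\item[(ii)] $g(t_0,\cdot)$ satisfies the hypothesis of \eqref{eq:local};
\item[(iii)] $|g(t_0,\bs)|\le Ag(t,\bs)$ for all $\bs$ and all $t\in[h^2/8,1/2]$.
\end{enumerate}
In the decompositions below, (i) holds because $\by$ is quadratic in $t$ and involves $\bs$ only through the products $ts_v$.

The scalar constraints give $g=1$, $g=0$, $g=x_i(1-x_i)$, and the bounds on $\bc$. The weights $x_i(1-x_i)$ are non-negative and non-decreasing in $t\in[0,1/2]$. The bounds on $\bc$ are positive, independent of $\bs$, and vary by a bounded factor, since $1\le c_{\{0\}}\le\mathbf1^\T\bc\le7$ and $\overline c\ge9$.

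In a PMI, measure the displacements of the free ends relative to the rigid rotation about the hub. This constant congruence splits off an unloaded block for each free spoke, and such a block gives the weights $x_i$ and $1$. A block of size two remains. For $B\ne\{0\}$, its quadratic form is
\[
c_Bp^2-2f_Bpq+\delta^2Z_Bq^2=(f_Bp/\delta-\delta q)^2+(Z_B-1)(\delta q)^2 .
\]
At $t_0$, the weight $Z_B-1$ has modulus at most $3$, and it is non-negative if $B$ contains a true literal. For $t\ge h^2/8$, it is at least $(2\eta/\zeta)^2-1\ge3$. So (ii) and (iii) hold.

For $B=\{0\}$, put $\tilde q=q-(1+2t)p$ and $\beta=t(3-2t)$. The form $c_{\{0\}}p^2-2pq+x_0^2q^2$ equals
\[
\tfrac18(\tilde q-8\beta tp)^2+\big((1-t)^2-\tfrac18\big)\tilde q^2+\big(16-(1+2t)(3-2t)-8\beta^2\big)(tp)^2 .
\]
All three weights lie in $[1/8,13]$ for $t\in[0,1/2]$. Here $p$ and $q$ have degree at most $2r-2$ in $t$, so the squared polynomials have degree at most $2r+1$. This proves the claim.

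\emph{Feasibility.} Split $p=p_\le+p_>$, where $p_\le$ collects the powers $t^l$ with $l\le d_0$. By (i), (ii) and \eqref{eq:local}, we have $\tilde\E[gp_\le^2]\ge0$ at $t_0$. For each $\bs$, Lemma~\ref{lem:nu} with $N=3r$ gives
\[
|p_\le(t_0,\bs)|\le Ae^{3m}\|p(\cdot,\bs)\|_{L^2(\nu)},\qquad|p_>(t_0,\bs)|\le Ae^{3m}\zeta^{d_0}\|p(\cdot,\bs)\|_{L^2(\nu)} .
\]
Using (iii) and \eqref{eq:dens} for $g(p^2-p_\le^2)$, we find that the contribution of $gp^2$ to $\Lambda$ is at least
\[
\big(\zeta^2-A2^me^{6m}\zeta^{d_0}\big)\,\E\int gp^2\,d\nu .
\]
For large $m$, we have $d_0-2\ge\gamma_1m/3$. The expression is then non-negative if $\zeta$ is a sufficiently small absolute constant. Hence $L$ is feasible at degree $r$.

\emph{The objective.} Since $\Lambda(1)\ge1$,
\[
L(\mathbf1^\T\bc)\le1+(1+\vartheta)\delta+2t_0+16t_0^2+A\zeta^2h^2\le1+(3+\vartheta+4\eta+A\zeta)\delta .
\]
For small $\zeta$, this is at most $1+(3+\frac32\vartheta)\delta$. Comparison with \eqref{eq:true} gives $c^{(r)}/c^*\le1-\vartheta\delta/4$. Finally, $\delta$ is an absolute constant times $m^2/r^2$.
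\end{proof}

\subsection{A unique minimizer without finite termination}

Take three elements of unit length and $\overline V=1$. The first is clamped at one end, and its other end slides axially under a unit force. The other two are collinear and clamped at their outer ends. Their common node is held transversally, is attached to a unit axial and a unit rotational spring, and carries a unit axial force and a unit moment. In this single load case,
\[
\bK(\bx)=\operatorname{diag}\big(x_1,\ 1+x_2+x_3,\ 1+x_2^2+x_3^2\big),\qquad\bff=(1,1,1)^\T .
\]
The obstruction below is the familiar one at a corner of the feasible set; compare \citet{BS}.

\begin{proposition}\label{prop:counter}
This frame has the unique minimizer $\bx^*=(1,0,0)$, and $c^{(r)}<c^*=3$ for every $r$.
\end{proposition}
\begin{proof}
With $s=x_2+x_3<1$, we have on $\Delta$
\[
C\ge\frac1{1-s}+\frac1{1+s}+1-s^2\ge3+s^2 .
\]
This gives the first assertion.

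All constraints of \eqref{eq:prog} hold strictly on some ball, so the uniform measure on that ball is strictly feasible for each relaxation. If $c^{(r)}=3$, semidefinite duality therefore writes $c-3$ as a finite sum of the forms in \eqref{eq:feas}. Substitute $c=C(\bx)$, where $C$ is given by its rational formula on a full neighborhood of $\bx^*$ in $\R^3$. The PMI and the bounds on $c$ hold there, since $\overline c>3$. Hence
\[
C(\bx)-3\ge\sigma_0(\bx)(1-\mathbf1^\T\bx)+\sum_{i=1}^3\sigma_i(\bx)x_i(1-x_i)
\]
near $\bx^*$, with smooth non-negative functions $\sigma_i$.

Along $(1-t,t,0)$ with $t\downarrow0$, the left-hand side is $O(t^2)$. This forces $\sigma_2(\bx^*)=0$, and likewise $\sigma_3(\bx^*)=0$. Both functions are thus $O(|\bx-\bx^*|^2)$. Along $(1,t,-t)$, the right-hand side is then $O(|t|^3)$, whereas the left-hand side is $-2t^2+O(t^4)$. This is a contradiction.
\end{proof}

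\subsection{A beam with self-weight}

Finally, Theorem~\ref{th:main} cannot be extended to self-weight. Take one element of unit length and area $a\le\overline V$, clamped at one end. In the first load case, the other end is pinned and carries a unit moment. In the second, it slides axially under the nodal self-weight $a$. Then $C=a^{-2}+a>1$ and $\overline c>\overline V$.

\begin{proposition}
For each fixed $r$, this beam has $c^{(r)}\to0$ as $\overline V\to\infty$.
\end{proposition}
\begin{proof}
Let $\nu$ be the uniform probability measure on $[\overline V/4,\overline V/2]$. By scaling, there is $A_r$, independent of $\overline V$, with $q(0)^2\le A_r\int q^2d\nu$ whenever $\deg q\le r$. Put $\beta=32A_r\overline V^{-3/2}$. Let $L$ be the expectation on the curve $c_1=\overline V^{-1/2}$, $c_2=a$, where $a=0$ with probability $1-\beta$ and $a$ has law $\nu$ otherwise.

For large $\overline V$, all constraints except the first PMI hold on the support. After completing a square, that PMI reduces to $L((a^2-\overline V^{1/2})q^2)\ge0$. This holds because $\beta(\overline V^2/16-\overline V^{1/2})\ge A_r\overline V^{1/2}$. Thus $0\le c^{(r)}\le\overline V^{-1/2}+\beta\overline V/2\to0$.
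\end{proof}

\section{Conclusions}\label{sec:concl}

For fixed loads, the worst-case degree at which the hierarchy certifies a relative optimality gap $\varepsilon$ lies between constant multiples of $n\varepsilon^{-1/2}$ and $n\varepsilon^{-1/2}\log(1/\varepsilon)$. The upper bound is independent of the geometry, the materials, the loads and the number of minimizers. Under self-weight, the gap closes without uniqueness, at a rate that must depend on the data. Uniqueness does not imply finite termination, but for fixed loads a generic perturbation of the volume constraint does.

We have not optimized the constants, and we make no claim that the recovery procedure is efficient in practice. Whether the factor $\log(1/\varepsilon)$ is necessary remains open.

\end{document}
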